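# Asymptotic Isotropy in Total Variation of the Product of Sufficiently Many Complex Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that there are absolute constants $M_0$ and $c>0$ such that, for large $N$, a product $X$ of $M\ge M_0$ independent $N\times N$ GUE matrices lies within total variation distance $N^{-cM}$ of $UX$, where $U$ is an independent Haar element of $SU(N)$. Thus, apart from the reality of $\det X$, no observable asymptotically distinguishes $X$ from the isotropic matrix with the same singular values. The same holds when Hermitian, anti-Hermitian and complex elliptic Gaussian factors are mixed, provided the elliptic factors have flatness $|\tau|\le\tau_0<1$; the constants then depend on $\tau_0$. For these products we obtain the joint law of all eigenvalues at finite $N$, up to a global rotation and an error $N^{-cM}$, and the error-function profile of the spectral edge. For GUE factors the rate is optimal up to the value of $c$, and the statement is false for $M=2$. We do not determine the least admissible $M_0$.

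## I. Introduction

Universality in random matrix theory usually means that a chosen observable, such as the eigenvalue density, forgets the details of the ensemble when $N\to\infty$. Multiplication provides a case in which even the symmetry is forgotten. Let $H,H'$ be independent GUE matrices with entries of variance $1/N$. The complex Gaussian elliptic matrix of flatness $\tau\in[-1,1]$ is

$$\sqrt{\tfrac{1+\tau}{2}}\,H+i\sqrt{\tfrac{1-\tau}{2}}\,H'. \tag{1}$$

It is a GUE matrix for $\tau=1$ and a Ginibre matrix for $\tau=0$. Burda, Janik and Waclaw [1] found by planar diagrams that a product $X=X_1\cdots X_M$ of $M\ge2$ independent such matrices has the limiting eigenvalue density $\frac1{M\pi}|z|^{-2+2/M}$ on the unit disc, whatever the $\tau_i$ are. They observed numerically that two GUE factors leave an excess of real eigenvalues which is absent for more factors. They also asked for the microscopic and finite-$N$ behavior of the spectrum.

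The macroscopic law has since been proved for factors with independent entries [2, 3] and for elliptic factors [4]. In [4] its rotational symmetry is traced to the $R$-diagonality of the limiting operator, a property of the limits of traces of fixed words. Exact finite-$N$ results are available for Ginibre factors [5], and local statistics extend to independent entries by moment matching [6]. The exact results rely on *isotropy*, that is, invariance of the law under left and right multiplication by unitary matrices [7]. A product of Hermitian matrices is not isotropic for any $M$. Total variation estimates for Gaussian products were given in [8], but in a different regime, with isotropic rectangular factors and large inner dimensions.

In this paper we show that a bounded number of factors restores isotropy for all observables at once.

**Theorem 1.** *For every $\tau_0\in[0,1)$ there are $M_0,N_0$ and $c>0$ with the following property. Let $M\ge M_0$, $N\ge N_0$, and let $X=X_1\cdots X_M$ be a product of independent matrices (1) with $\tau_i\in[-\tau_0,\tau_0]\cup\{-1,1\}$. If $U$ is an independent Haar element of $SU(N)$, then*

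$$d_{TV}(X,UX)\le N^{-cM}. \tag{2}$$

*For GUE factors, any $M$ and any $N\ge3$, the distance is at least $C^{-M}N^{-2M-2}$ with $C$ absolute, and it equals $1$ when $M=2$.*

The group must be $SU(N)$, because a product of Hermitian matrices has a real determinant. If $\theta$ is an independent uniform angle, then $e^{i\theta}UX$ is exactly isotropic. It has the singular values of $X$, so it still depends on the $\tau_i$.

Our second objective is the finite-$N$ question of [1]. Let $R_k(X_i)$ be the distance from the $k$-th column of $X_i$ to the span of the preceding columns, and put $r_k=\prod_{i=1}^MR_k(X_i)$. Given these radii, choose angles $\theta_k$ with density proportional to $\prod_{j<k}|r_je^{i\theta_j}-r_ke^{i\theta_k}|^2$.

**Corollary 2.** *Under the hypotheses of (2), the set of eigenvalues of $e^{i\theta}X$ is within total variation distance $N^{-cM}$ of $\{r_ke^{i\theta_k}\}_{k\le N}$.*

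This extends Kostlan's description of Ginibre moduli [9] to products in which no factor need be isotropic. It also gives the edge profile anticipated in [1].

**Corollary 3.** *Fix $M\ge M_0$ and $\tau_i$ as in Theorem 1, and let $z_k$ be the eigenvalues of $X$. For every real $x$, in probability as $N\to\infty$,*

$$\frac1{\sqrt N}\,\#\Big\{k:|z_k|>1+x\sqrt{\tfrac M{2N}}\Big\}\to\frac1{\sqrt{2M}}\int_x^\infty\operatorname{erfc}(s)\,ds .$$

The proof views the unitary polar parts of the factors as steps of a random walk on $SU(N)$, conditioned on the positive parts. The obstacle is that a Hermitian matrix $A$ is determined by $|A|$ up to $N$ signs, which is far too little randomness for a group of dimension $N^2-1$. We therefore group the factors in pairs. A rotation among almost degenerate singular vectors of one factor changes its polar part macroscopically, and the second factor can hide this rotation at a smaller cost. This mechanism, developed in Sec. IV, is the main new ingredient.

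The walk is analyzed by the Fourier method of Diaconis and Shahshahani [10], which requires exponential bounds on characters. Avni, Glazer and Larsen [11] proved such bounds for representations of high dimension, and we borrow their notion of a spread element; see also the recent work [12]. To keep the paper self-contained, we prove the version we need in Sec. III.

## II. Generalities

### A. Notation

We write $\operatorname{tr}=\frac1N\operatorname{Tr}$ and $|Z|=(Z^*Z)^{1/2}$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_2=N^{-1/2}\|\cdot\|_{HS}$. A random matrix is *invariant* if unitary conjugation preserves its law; the matrices (1) are invariant. Positive constants $c,C$ depend at most on $\tau_0$ and may change from line to line, and $N$ is large. We fix

$$\alpha=10^{-4},\qquad a=\tfrac1{30},\qquad\gamma=\tfrac a{60}.$$

For $0<\kappa\le1$, a unitary matrix is *$\kappa$-spread* if for every $z\in\mathbb C$ at least $\alpha N$ of its eigenvalues are at distance at least $\kappa$ from $z$.

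We use the following concentration inequality [13, Theorem 5.17]. If $f$ is $L$-Lipschitz in the Hilbert–Schmidt metric on a product of unitary groups of sizes at least $n$, then under Haar measure

$$\mathbb P(f\ge\mathbb Ef+s)\le e^{-(n-2)s^2/24L^2}. \tag{3}$$

Irreducible representations $\pi_\lambda$ of $SU(N)$ are labeled by $\lambda=(m_1,\dots,m_{N-1})\in\mathbb Z_{\ge0}^{N-1}$. Their characters are $\chi_\lambda$, and their dimensions are

$$d_\lambda=\prod_{1\le i<k\le N}\Big(1+\frac{m_i+\dots+m_{k-1}}{k-i}\Big). \tag{4}$$

### B. Reduction to a random walk

Let $Z=V|Z|$ be invariant and almost surely invertible, and put $\xi=(Z^*Z,\det Z)$. Let $V'$ be a copy of $V$, conditionally independent given $\xi$. Then $VV'^*\in SU(N)$, and we set

$$b_\lambda(Z)=\mathbb E\,\chi_\lambda(VV'^*)/d_\lambda .$$

**Lemma 4.** *We have $0\le b_\lambda\le1$. If $Z_1,\dots,Z_L$ are independent, invariant and almost surely invertible, and $Z=Z_L\cdots Z_1$, then*

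$$4\,d_{TV}(Z,UZ)^2\le\sum_{\lambda\ne0}d_\lambda^2\prod_{i=1}^Lb_\lambda(Z_i).$$

*Proof.* Let $Y_i=V_i|Y_i|$ be independent copies of the $Z_i$, with data $\xi_i$, and let $\Theta_i=V_1\cdots V_i$. By invariance, the matrices $\Theta_{i-1}Y_i\Theta_{i-1}^*$ are again independent copies of the $Z_i$. Their product is $\Theta_L|Y_L|\cdots|Y_1|$.

Condition on all the $\xi_i$. Divide $V_i$ by a measurably chosen $N$-th root of its determinant to get $\hat V_i\in SU(N)$, and put $F_i=\mathbb E[\pi_\lambda(\hat V_i)\mid\xi_i]$. By the Plancherel formula and the Cauchy–Schwarz inequality, four times the squared distance from the conditional law of $\hat V_1\cdots\hat V_L$ to Haar measure is at most

$$\sum_{\lambda\ne0}d_\lambda\|F_1\cdots F_L\|_{HS}^2 .$$

By invariance, $\mathbb EF_iF_i^*$ commutes with $\pi_\lambda$, so it is a scalar in $[0,1]$. Taking the trace shows that this scalar is $b_\lambda(Z_i)$. Independence gives $\mathbb E\|F_1\cdots F_L\|_{HS}^2=d_\lambda\prod_ib_\lambda(Z_i)$, and averaging over the $\xi_i$ finishes the proof. ∎

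### C. Two estimates and the proof of Theorem 1

**Proposition 5.** *There is $\rho_1>0$ such that the following hold for all $\lambda$ and all $g\in SU(N)$.*

*(a) If $|\operatorname{tr}g|\le\rho\le\rho_1$, then $|\chi_\lambda(g)|/d_\lambda\le d_\lambda^{-c}\exp(C\rho^{1/\gamma}N^2)$. The exponential can be omitted if $\rho\le N^{-\gamma}$.*

*(b) If $g$ is $\kappa$-spread, then $|\chi_\lambda(g)|/d_\lambda\le d_\lambda^{-c}(2/\kappa)^{CN^2}$.*

A product $Z=BA$ of two independent matrices (1) is of *type I* if $|\tau_B|\le\tau_0$, and of *type II* if $|\tau_A|=|\tau_B|=1$.

**Proposition 6.** *Let $Z=BA=V|Z|$ be of type I or II. There are a constant $\rho_0>0$ and an event $G$, invariant under simultaneous conjugation of $A$ and $B$, with $\mathbb P(G)\ge1-1/N$, such that the following holds. For every measurable unitary-valued function $V_0=V_0(\xi)$ with $\det V_0=\det V$,*

$$\mathbb P\big(|\operatorname{tr}VV_0^*|>\rho\mid G\big)\le\exp(-\rho^{1/\gamma}N^2),\qquad N^{-\gamma}\le\rho\le\rho_0, \tag{5}$$

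$$\mathbb P\big(VV_0^*\text{ is not }\kappa\text{-spread}\mid G\big)\le(C\kappa)^{cN^2},\qquad0<\kappa\le1. \tag{6}$$

*Proof of Theorem 1.* Let $Z$ be a pair of type I or II, conditioned on $G$. The copy $V'$ can be realized as a function of $\xi$ and of an independent uniform variable, so (5) and (6) hold for $VV'^*$. We claim that

$$b_\lambda(Z)\le d_\lambda^{-c}\qquad(\lambda\ne0). \tag{7}$$

Put $\ell=\log d_\lambda\ge\log N$. If $\ell>C_1N^2$, take $\kappa=\exp(-\varepsilon_1\ell/N^2)$. Proposition 5(b) and (6) give

$$b_\lambda\le e^{-c\ell+CN^2+C\varepsilon_1\ell}+e^{CN^2-c\varepsilon_1\ell}.$$

This proves (7) in that range once $\varepsilon_1$ is chosen small and then $C_1$ large. If $\ell\le C_1N^2$, define $\rho$ by $\rho^{1/\gamma}=\max(1/N,\varepsilon_2\ell/N^2)$. For small $\varepsilon_2$ we have $\rho\le\min(\rho_0,\rho_1)$, and Proposition 5(a) and (5) give $b_\lambda\le e^{-c\ell/2}+e^{-\varepsilon_2\ell}$. This completes the proof of (7).

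As in [14], the arithmetic–geometric mean inequality applied to (4) gives $d_\lambda\ge\prod_j(1+m_j)^{\log N}$. Indeed, for each $j$ and each value of $k-i$ there is a pair with $i\le j<k$. Hence

$$\sum_{\lambda\ne0}d_\lambda^{-5}\le\zeta(5\log N)^{N}-1\le N^{-2}.$$

Choose $L\ge7/c$, with $c$ from (7), and put $M_0=3L$. Any three consecutive factors contain an adjacent pair of type I or II. Thus a product of at least $M_0$ factors contains $L$ disjoint such pairs. Condition each pair on its event $G$, which costs at most $L/N$ in total variation. Apply Lemma 4, using $b_\lambda\le1$ for the remaining factors. We obtain

$$2\,d_{TV}(X,UX)\le(4L+1)/N\le N^{-1/2}.$$

Let $h$ be Haar measure on $SU(N)$. An invariant law $\mu$ satisfies $h*\mu=\mu*h$. For invariant laws, therefore,

$$(\mu_1-h*\mu_1)*(\mu_2-h*\mu_2)=\mu_1*\mu_2-h*\mu_1*\mu_2 .$$

So $2d_{TV}(X,UX)$ is submultiplicative. Cutting the product into $\lfloor M/M_0\rfloor$ blocks of length at least $M_0$ proves (2).

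For GUE factors, Wick's rule gives $\mathbb E(\operatorname{Tr}X)^2=N^{\gcd(M,2)-M}$. For $N\ge3$, multiplication of $U$ by $e^{2\pi i/N}$ shows that $\mathbb E(\operatorname{Tr}UX)^2=0$. Both traces have fourth absolute moments at most $N^4C^M$. The Cauchy–Schwarz inequality then gives $N^{2-2M}\le4N^4C^Md_{TV}(X,UX)$. For $M=2$, $\operatorname{Tr}X$ is real, while $\operatorname{Tr}UX$ almost surely is not. ∎

## III. Characters and principal minors

Here we prove Proposition 5. Let $v_1,\dots,v_N$ be a Haar orthonormal basis. Let $\mathcal F_j=\sigma(v_1,\dots,v_j)$, let $\Pi_j$ project onto the span of $v_1,\dots,v_j$, and put $D_j=\det(v_i^*gv_k)_{i,k\le j}$. The average of $\pi_\lambda$ over the conjugacy class of $g$ is a scalar. Evaluating it on the highest weight vector $\bigotimes_j(e_1\wedge\dots\wedge e_j)^{\otimes m_j}$ gives

$$\chi_\lambda(g)/d_\lambda=\mathbb E\prod_jD_j^{m_j},\qquad|D_j|\le1. \tag{8}$$

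### A. A single scale

For a power of two $n\le N/2$, let $J_n=\{j:n\le j<2n,\ j\le N/2\}$. Put $\beta=\alpha/10$ and $r=\lceil\beta n\rceil$. Then $2r-1\le n$.

**Lemma 7.** *For $j\in J_n$ and $t\ge1$,*

$$\mathbb E\big[|D_j|^t\mid\mathcal F_{r-1}\big]\le\Big(\sqrt{1.1\,j/N}+2|\operatorname{tr}g|+C\sqrt{t/N}\Big)^{rt}. \tag{9}$$

*If $g$ is $\kappa$-spread, then also*

$$\mathbb E\big[|D_j|^t\mid\mathcal F_{r-1}\big]\le\Big(\frac{CN}{t\kappa^8}\Big)^{\alpha rN/16}. \tag{10}$$

*Proof.* We condition on $\mathcal F_{r-1}$ throughout. Let $\mathbf v$ have columns $v_r,\dots,v_{2r-1}$. Hadamard's inequality gives

$$|D_j|\le\prod_{i=r}^{2r-1}\|\Pi_jgv_i\|. \tag{11}$$

The right side is at most $(f/\sqrt r)^r$, where $f=\|\Pi_jg\mathbf v\|_{HS}$. Let $N'=N-r+1$. For $i\ge r$ and $k\ne i$,

$$\mathbb E|v_k^*gv_i|^2\le\frac1{N'-1},\qquad\mathbb E|v_i^*gv_i|^2\le\frac1{N'}+\Big(\frac{|\operatorname{Tr}g|+r-1}{N'}\Big)^2 .$$

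Thus $\mathbb Ef^2/r\le1.1\,j/N+4|\operatorname{tr}g|^2$. The function $f$ is $2$-Lipschitz on $U(N')$, so (3) bounds its $L^{rt}$ norm by $\mathbb Ef+C\sqrt{rt/N}$. This proves (9).

For (10), put $T=\Pi_{2r-1}^\perp g\mathbf v$. By (11), $|D_j|^t\le\exp(-\frac t2\|\Pi_j^\perp T\|_{HS}^2)$. Given $\mathcal F_{2r-1}$, realize $\Pi_j^\perp$ as the range projection of a standard complex Gaussian matrix $\Gamma$ with $N-j\ge N/2$ columns in the range of $\Pi_{2r-1}^\perp$. The event $\|\Gamma\|^2\le9N$ is independent of $\Pi_j^\perp$ and has probability at least $1/2$. On it, $\Gamma\Gamma^*\le9N\Pi_j^\perp$. With $q=\alpha N/16$, Gaussian integration gives

$$\mathbb E\big[|D_j|^t\mid\mathcal F_{2r-1}\big]\le2\det\Big(1+\frac{tT^*T}{18N}\Big)^{-(N-j)}\le2\Big(\frac{18N}t\Big)^{qr}\det(T^*T)^{-q}. \tag{12}$$

Now $\det T^*T$ is the Gram determinant of $v_1,\dots,v_{r-1},v_r,gv_r,\dots,v_{2r-1},gv_{2r-1}$. Let $Q_i$ project onto the orthogonal complement of the fewer than $3r$ vectors preceding $v_i$ in this list. Then

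$$\det T^*T\ge\prod_{i=r}^{2r-1}s_i^4,\qquad s_i=\min_{|x|^2+|y|^2=1}\|Q_i(x+yg)v_i\| .$$

Fix $(x,y)\in\mathbb C^2$ of norm one. The matrix $x+yg$ has at least $\alpha N$ singular values $\ge\kappa/4$. This follows from the spread condition if $|y|\ge1/4$, and from the triangle inequality otherwise. Apply $Q_i$ and restrict to $\{v_1,\dots,v_{i-1}\}^\perp$. At least $\alpha N-5r\ge\alpha N/2$ such singular values remain.

A rank-$p$ projection of a uniform complex unit vector, in dimension at most $N$, has norm at most $s$ with probability at most $2^Ns^{2p}$. Taking a net over $(x,y)$, we get for $\varepsilon\le\kappa/8$

$$\mathbb P(s_i\le\varepsilon\mid\mathcal F_{i-1})\le(C/\varepsilon)^4\,2^N(8\varepsilon/\kappa)^{\alpha N}\le(C\varepsilon/\kappa^2)^{\alpha N/2}.$$

The last bound is trivial for larger $\varepsilon$. Hence $\mathbb E[s_i^{-4q}\mid\mathcal F_{i-1}]\le2(C/\kappa^2)^{4q}$. Using this successively in (12) proves (10). ∎

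### B. Combining the scales

Let $t_n=\sum_{j\in J_n}m_j$ and $t_n'=\sum_{j\in J_n}m_{N-j}$. Define

$$\varphi(n,t)=\begin{cases}nt\log\frac{4N}{n+t},&t\le N,\\[2pt] nN\log\frac{6t}N,&t>N.\end{cases}$$

For $t\le N$ we have $\varphi(n,t)\le CnN$. We first show that

$$\log d_\lambda\le C\sum_n\big(\varphi(n,t_n)+\varphi(n,t_n')\big). \tag{13}$$

The logarithm of (4) is subadditive in $\lambda$ and symmetric under $j\mapsto N-j$. So we may assume that the $m_j$ are supported on one $J_n$, with sum $t$. For fixed $l=k-i$, consider the numbers $(m_i+\dots+m_{k-1})/l$. They vanish for $i\ge2n$, each is at most $t/l$, and their sum is at most $t$. By concavity,

$$\log d_\lambda\le\sum_{l=1}^N2n\log\Big(1+\frac t{\max(l,2n)}\Big)\le4n\sum_{l=1}^N\log\Big(1+\frac t{n+l}\Big)\le C\varphi(n,t).$$

In the last step, split the sum at $l=t$ if $t\le N$, and bound it by $\log\binom{N+t}N$ otherwise. This proves (13).

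Complementary principal minors of a unitary matrix have equal moduli. So reversing the basis exchanges the roles of $t_n$ and $t_n'$ in the bound obtained from (8). Fix $K$ with $2^K\beta\ge4$. By (13) and the pigeonhole principle, we may assume that

$$\sum_{n\in\mathcal S}\varphi(n,t_n)\ge c\log d_\lambda ,$$

where $\mathcal S$ consists of the scales with $\log_2n$ in one residue class modulo $K$.

Take absolute values in (8) and discard all factors outside $\bigcup_{n\in\mathcal S}J_n$. The factors of scale $n$ are $\mathcal F_{2n}$-measurable, and the next scale in $\mathcal S$ has $r-1\ge2n$. We can therefore integrate the scales one at a time, starting from the largest. Within a scale we use Hölder's inequality with weights $m_j/t_n$. Each scale with $t_n>0$ then contributes at most the bounds of Lemma 7 at $t=t_n$, maximized over $j\in J_n$. Every scale contributes at most $1$.

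For (b), these bounds show that each scale contributes at most $\exp(-c\varphi(n,t_n)+CnN\log(2/\kappa))$. Since $\sum n\le N$, the claim follows.

For (a), choose $c_0$ and $\rho_1$ so small that the base in (9) is at most $0.9$ when $t\le c_0N$. A matrix with $|\operatorname{tr}g|\le\rho_1\le1/2$ is $\frac12$-spread. Let $C_0$ be large and put $y=(n+t_n)/N$. A scale contributes at most $e^{-c\varphi(n,t_n)}$ in each of the following cases.

- If $t_n>C_0N$, use (10) with $\kappa=1/2$.
- If $c_0N<t_n\le C_0N$, use (9) at $t=c_0N$.
- If $t_n\le c_0N$ and $y\ge\rho^{1/\gamma}$, the base in (9) is at most $\min(0.9,Cy^\gamma)\le(y/4)^c$.

The remaining scales have $n<\rho^{1/\gamma}N$ and $t_n\le N$. Their values of $\varphi$ sum to at most $C\rho^{1/\gamma}N^2$, and there are no such scales if $\rho\le N^{-\gamma}$. Proposition 5 is proved. ∎

## IV. The polar part of a product of two Gaussian matrices

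Here we prove Proposition 6. A scalar phase in $Z$ can be absorbed into $V_0$, so in type II we assume that $A$ and $B$ are both GUE. Write $A=S\Sigma$ with $\Sigma=|A|$, and put

$$\tilde B=S^*BS,\qquad Y=\tilde B\Sigma,\qquad P=Z^*Z=Y^*Y .$$

Then $Z=SY$, and $\tilde B$ is a copy of $B$ independent of $A$. Matrix entries below refer to an eigenbasis $e_i$ of $\Sigma$.

### A. Typical samples

Let $\nu$ be the quarter-circle law, with density $\frac1\pi\sqrt{4-x^2}$ on $[0,2]$.

**Lemma 8.** *For any $\tau_A\in[-1,1]$, with probability at least $1-N^{-2}$, we have $\|A\|\le3$ and, for all intervals $I$,*

$$|\operatorname{tr}1_I(\Sigma)-\nu(I)|+|\operatorname{tr}S1_I(\Sigma)|\le N^{-a}. \tag{14}$$

*Proof.* The norm bound follows from (1) and the tail of the GUE norm. Let $g_{kl}(z)$ be the normalized traces of the four blocks of $(\mathcal H-z)^{-1}$, where $\mathcal H=\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$. By Gaussian concentration, their fluctuations are sub-Gaussian on the scale $C/(N(\operatorname{Im}z)^2)$. We have $g_{11}=g_{22}$, and $\mathbb Eg_{12}=\mathbb Eg_{21}=0$ by the symmetry $A\mapsto-A$. Gaussian integration by parts gives

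$$1+z\,\mathbb Eg_{11}+\mathbb E(g_{11}^2+\tau_Ag_{21}^2)=0 .$$

So $m=\mathbb Eg_{11}$ solves $1+zm+m^2=O(N^{-2}(\operatorname{Im}z)^{-4})$. One root of the exact equation is the semicircle Stieltjes transform $m_{sc}$. The other has imaginary part at most $-\operatorname{Im}z$. Therefore $|m-m_{sc}|\le CN^{-2}(\operatorname{Im}z)^{-5}$.

For $w\in\{\pm1,\pm i\}$, the function $\frac12(g_{11}+g_{22}+\bar wg_{12}+wg_{21})$ is the Stieltjes transform of the probability measure

$$\frac1{2N}\sum_{i,\pm}\big(1\pm\operatorname{Re}\bar wS_{ii}\big)\,\delta_{\pm\Sigma_{ii}} .$$

With the required probability, it is within $N^{-1/2}$ of $m_{sc}$ on any fixed bounded segment of the line $\operatorname{Im}z=N^{-1/20}$. For a measure on $[-3,3]$, Bai's inequality [15] bounds the Kolmogorov distance to the semicircle law by $C\operatorname{Im}z$ plus $C$ times the integral of this error over a long enough segment. Combining the four values of $w$ gives (14). ∎

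Let $G$ be the event on which the following hold.

1. Both $A$ and $B$ satisfy the conclusions of Lemma 8.
2. For all $i$ and all intervals $I$, the entries $(\tilde B^*\tilde B)_{ii}$, $(\tilde B^2)_{ii}$ and $(1_I(|\tilde B|))_{ii}$ are within $2N^{-a}$ of $1$, $\tau_B$ and $\nu(I)$, respectively.
3. In type II, the eigenvalues $y_i$ of each of $A$ and $B$ satisfy $|y_i+y_j|\ge N^{-4}$ for all $i,j$, including $i=j$.

This event is conjugation invariant, and $\mathbb P(G)\ge1-1/N$. For condition 2, the corresponding normalized traces concentrate at the stated values. Invariance and concentration on the sphere transfer this to diagonal entries, and there are only $O(N^2)$ spectral projections to consider. For condition 3, the one- and two-point correlation functions of the GUE are bounded by $CN$ and $CN^2$.

### B. A reference measure

In type I put $\omega=Y$, $\tau=\tau_B$ and $\mathbb Q=\mathbb P$.

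In type II put $\omega=P$ and $\tau=0$. Let $\mathbb Q$ be the law under which $A$ is unchanged and $B$ is an independent invariant Hermitian matrix with eigenvalue density

$$\mathcal Z_1^{-1}\,\Delta(y^2)^2\prod_i|y_i|e^{-Ny_i^2},\qquad\mathcal Z_1=N^{-N^2}\prod_{j=1}^Nj!\,(j-1)! ,$$

where $\Delta$ is the Vandermonde determinant. Under $\mathbb Q$, the matrix $T=\tilde B^2$ has the Wishart density, proportional to $e^{-N\operatorname{Tr}T}$.

The normalization of the GUE eigenvalue density is $\mathcal Z_0=(2\pi)^{N/2}N^{-N^2/2}\prod_{j\le N}j!$. Stirling's formula gives

$$\log\frac{d\mathbb P}{d\mathbb Q}=-\frac34N^2+\frac N2\sum_iy_i^2-\sum_{i,j}\log|y_i+y_j|+O(N\log N).$$

On $G$, the empirical measure of the $y_i$ is within $CN^{-a}$ of the semicircle law in Kolmogorov distance. On $G$ we may also replace $\log|x+y|$ by $\log\max(|x+y|,N^{-4})$, which has variation $O(\log N)$ in each variable on $[-3,3]$. The semicircle law has second moment $1$ and satisfies $\iint\log|x+y|=-1/4$. Hence the terms of order $N^2$ cancel. The same argument, with $\int\log|x|=-1/2$, applies to $\det A$. In type II we conclude that

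$$\frac{d\mathbb P}{d\mathbb Q}\le\exp(N^{2-a/2}),\qquad|\det A|\ge e^{-N}\qquad\text{on }G. \tag{15}$$

In both types, a change of variables shows that the law of $(A,\omega)$ under $\mathbb Q$ is

$$\text{const}\cdot e^{-\Phi}\,|\det A|^{-2N}\,\mathbb P(dA)\,d\omega,\qquad\Phi=\frac N{1-\tau^2}\Big(\operatorname{Tr}P\Sigma^{-2}-\tau\operatorname{Re}\operatorname{Tr}(Y\Sigma^{-1})^2\Big). \tag{16}$$

In type II the second term of $\Phi$ is absent, so $\Phi$ is always a function of $(A,\omega)$.

### C. Rotations inside spectral windows

We now prove (5). Let $N^{-\gamma}\le\rho\le\rho_0$, with $\rho_0$ small. Then $N^{-a/2}\le\rho^{30}$. Put $\eta=\rho^5$, and pack $[\eta,2-\eta]$ with as many consecutive intervals $I_k$ of length $\rho^{15}$ as fit. Let

$$p_k=1_{I_k}(\Sigma),\qquad n_k=\operatorname{Tr}p_k,\qquad s_k=\operatorname{Tr}(Sp_k)/n_k,\qquad p_*=1-\sum_kp_k .$$

On $G$, (14) gives

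$$n_k\ge c\rho^{17.5}N,\qquad|s_k|\le\eta,\qquad\operatorname{tr}p_*\le C\eta. \tag{17}$$

Let $u=p_*+\sum_ku_k$, where the $u_k$ are independent Haar unitaries on the ranges of the $p_k$. Write $A_u=uAu^*=S_u\Sigma_u$, and let $\mathsf E$ denote averaging over $(A,\omega)\mapsto(A_u,\omega)$. The $p_k$ are constant along these orbits, and given the $p_k$, the law of $A$ is invariant under conjugation by $u$. So $\mathsf E$ is a conditional expectation for the measure (16) with the factor $e^{-\Phi}$ removed.

Let $\mathcal E$ be the image of $G\cap\{|\operatorname{tr}VV_0^*|>\rho\}$ in the variables $(A,\omega)$. We compare the cost of a rotation with the probability that it stays in $\mathcal E$.

*The cost.* Fix a point of $\mathcal E$ and write $\Sigma\Sigma_u^{-1}=1+\Lambda_u$. Then $\|\Lambda_u\|\le\rho^{10}$. The mean $\bar\Lambda=\mathsf E\Lambda_u$ is diagonal, and

$$\operatorname{Tr}\bar\Lambda=\sum_kn_k\big(\langle\sigma\rangle_k\langle\sigma^{-1}\rangle_k-1\big)\in[0,N\rho^{20}],$$

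where $\langle\cdot\rangle_k$ averages over the eigenvalues of $\Sigma$ in $I_k$. In $\Phi$, the rotation replaces $Y\Sigma^{-1}=\tilde B$ by $\tilde B(1+\Lambda_u)$. By conditions 1 and 2,

$$\mathsf E\Phi-\Phi=\frac{2N}{1-\tau^2}\operatorname{Re}\operatorname{Tr}\bar\Lambda(\tilde B^*\tilde B-\tau\tilde B^2)+O(\rho^{20}N^2)\le C\rho^{20}N^2 .$$

Jensen's inequality gives $e^{-\Phi}\le e^{C\rho^{20}N^2}\,\mathsf Ee^{-\Phi}$ on $\mathcal E$. Integrating and using that $\mathsf E$ is self-adjoint, we get

$$\mathbb Q(\mathcal E)\le e^{C\rho^{20}N^2}\sup\mathsf E1_{\mathcal E}. \tag{18}$$

We shall show that

$$\mathsf E1_{\mathcal E}\le C\exp(-c\rho^{19.5}N^2). \tag{19}$$

For small $\rho_0$, the gain (19) dominates the losses in (15) and (18). The left side of (5) is then at most $\exp(-\rho^{20}N^2)$, which proves (5) because $1/\gamma\ge20$. To prove (19), it suffices to consider an orbit meeting $\mathcal E$. We take its base point in $\mathcal E$.

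*Type I.* Along the orbit, $Y$ and $\det Z$ are fixed, and hence so is $V_0$. Thus $\operatorname{tr}VV_0^*=\operatorname{tr}S_uW$ for a fixed unitary $W$. Since $\mathsf ES_u=p_*Sp_*+\sum_ks_kp_k$, the mean of this trace is $O(\eta)$. The trace is $2N^{-1/2}$-Lipschitz in $u$, so (3) and (17) give (19).

*Type II.* Along the orbit, $P$ is fixed and $\det Z=\pm\det P^{1/2}$. Thus $V_0$ takes at most two values, and we treat each separately. The second factor is now known only through its square, so we need a bound valid for every Hermitian square root.

Put $F=P^{1/2}\Sigma^{-1}$ and $F_u=P^{1/2}\Sigma_u^{-1}=F(1+\Lambda_u)$. Then $F^*F=T=\tilde B^2$ and $\|F\|\le3$. Suppose that $(A_u,P)\in\mathcal E$. Let $V$ be the polar part of a corresponding product, and put $W=S_uV$. Then $WF_u$ is the matrix $\tilde B$ of that product, so it is Hermitian. Hence $WF_uF_u^*=F_u^*F_uW$, and

$$\|WFF^*-TW\|\le C\rho^{10}. \tag{20}$$

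For $l\ge0$ define

$$q_l=1_{[l\eta,(l+1)\eta)}(T),\qquad q_l'=1_{[(l-1)\eta,(l+2)\eta)}(FF^*).$$

The map $\mathcal P(Q)=\sum_lq_lQq_l'$ is an orthogonal projection on matrices, and it does not depend on $u$. In eigenbases of $T$ and $FF^*$, it retains every entry whose two eigenvalues differ by at most $\eta$. So (20) gives $\|W-\mathcal PW\|_2\le C\rho^5$, and

$$|\operatorname{tr}VV_0^*|=|\operatorname{tr}W(S_uV_0)^*|\le\|\mathcal P(S_uV_0)\|_2+C\rho^5. \tag{21}$$

The right side no longer depends on the choice of square root.

Since $S$ commutes with $\Sigma$, we can write $S_u=p_*S+\sum_ks_kp_k+S_u^\circ$, where $S_u^\circ$ has independent, centered, traceless diagonal blocks. The first two terms have $\|\cdot\|_2$-norm $O(\sqrt\eta)$. The $k$-th block of $S_u^\circ$ has squared Hilbert–Schmidt norm at most $n_k$. Schur orthogonality for the adjoint representation of $U(n_k)$ gives

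$$\mathsf E\|\mathcal P(S_u^\circ V_0)\|_{HS}^2\le\sum_k\frac2{n_k}\sum_{e_i,e_j\in\operatorname{ran}p_k}\ \sum_l\|q_le_i\|^2\,\|q_l'V_0^*e_j\|^2\le CN\sqrt\eta .$$

Here we used $\sum_lq_l'\le3$, and $\|q_le_i\|^2\le C\sqrt\eta$ from condition 2. So the norm in (21) has mean $O(\eta^{1/4})=O(\rho^{5/4})$. It is $2N^{-1/2}$-Lipschitz in $u$, and on $\mathcal E$ it exceeds $\rho/2$. Again (3) and (17) give (19). This completes the proof of (5).

### D. Absence of large eigenvalue clusters

It remains to prove (6). Write $g=VV_0^*$.

*Type I.* Condition on $A$, $|\tilde B|$ and $\det\tilde B$, which fixes $V_0$. If $\|B\|\le3$, the polar part of $\tilde B$ has density at most $e^{CN^2}$ on its coset of $SU(N)$. The matrix $g$ is obtained from it by fixed left and right unitary factors, so $g$ has density at most $e^{CN^2}$ on $SU(N)$. On matrices that are not $\kappa$-spread, the squared modulus of the Vandermonde determinant is at most $2^{N^2}\kappa^{N^2/2}$. Weyl's integration formula now gives (6).

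*Type II.* On $G$ we have $\|P\|\le81$. By (15) and (16), the law of $(A,P)$ restricted to $G$ is therefore at most $e^{CN^2}$ times the product of the GUE law and the Wishart law. So we may fix $P$ and one of the two values of $V_0$, and treat $A$ as a GUE matrix.

Put $Z_0=V_0P^{1/2}$, so that $Z=gZ_0$. If $g$ is not $\kappa$-spread, then for some $|z|=1$ the matrix $g-z$ is within $2\kappa$ in norm of a matrix of rank at most $\alpha N$. Put $D=zZ_0$. Since $AZ=ABA=Z^*A$, it follows that

$$AD-D^*A\ \text{ is within }C\kappa\text{ in norm of a matrix of rank at most }2\alpha N. \tag{22}$$

We bound the GUE probability that $\|A\|\le3$ and (22) holds for some $z$.

Let $n=\lfloor N/400\rfloor$. On $G$, the matrix $A$ has at least $2n$ singular values below $1/100$. Each of $A$ and $B$ has at most $0.32N$ singular values below $1/2$. So we need only consider $P$ for which $P^{1/2}$ has at least $n$ eigenvalues $\ge1/4$ and at least $2n$ eigenvalues $\le3/100$. Choose orthonormal vectors $x_1,\dots,x_n$ in the first spectral subspace. Choose orthonormal vectors $y_1,\dots,y_n$ in the second, orthogonal to all $Z_0x_i$.

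For fixed $z$, consider the Gaussian matrix $\Gamma_{li}=y_l^*(AD-D^*A)x_i$. If $\Theta=\sum\theta_{il}x_iy_l^*$, then

$$\operatorname{Re}\sum_{i,l}\theta_{il}\Gamma_{li}=\tfrac12\operatorname{Tr}AE,\qquad E=D\Theta-\Theta D^*+\Theta^*D^*-D\Theta^* .$$

Project $E$ onto $\operatorname{span}(Dx_i)$ on the left and onto $\operatorname{span}(y_l)$ on the right. The first term is unchanged and the last two vanish. Hence

$$\|E\|_{HS}\ge\big(\tfrac14-\tfrac3{100}\big)\|\Theta\|_{HS}.$$

The real covariance of $\Gamma$ is thus at least $c/N$, and its density on $\mathbb C^{n^2}$ is at most $(CN)^{n^2}$. An operator-norm ball of radius $C\kappa$ lies in a Hilbert–Schmidt ball of radius $C\kappa\sqrt n$, so it has probability at most $(C\kappa)^{2n^2}$.

We have $2\alpha N\le n/10$. Factoring into two rectangular matrices shows that the $n\times n$ matrices of bounded norm and rank at most $n/10$ have a $\kappa$-net, in operator norm, of size $(C/\kappa)^{2n^2/5}$. Together with a net for $z$, this bounds the probability of (22) by

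$$(C/\kappa)^{1+2n^2/5}(C\kappa)^{2n^2}\le(C\kappa)^{n^2}.$$

The factor $e^{CN^2}$ is absorbed by enlarging $C$. This proves (6) and Proposition 6, and so completes the proof of Theorem 1. ∎

## V. Eigenvalues of the product

*Proof of Corollary 2.* By Theorem 1, it is enough to show that the description is exact for the isotropic matrix $e^{i\theta}UX$. This matrix has a Lebesgue density $f$, because $e^{i\theta}UX_1$ does. We use the standard triangular decompositions; compare [7]. Put

$$F(r)=\int f(\operatorname{diag}(r)+T)\,dT ,$$

where $T$ runs over strictly upper triangular matrices.

By the Schur decomposition, the randomly ordered eigenvalues have density proportional to $|\Delta(z)|^2F(|z_1|,\dots,|z_N|)$. Thus $F$ is symmetric almost everywhere, and the angles have the stated conditional law. Integrating out the angles, the moduli have density proportional to

$$F(r)\sum_{\pi\in S_N}\prod_kr_{\pi(k)}^{2(N-k)+1}.$$

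The diagonal of the triangular factor in the QR decomposition has density proportional to $F(r)\prod_kr_k^{2(N-k)+1}$. So the moduli and this diagonal have the same law as unordered sets.

The triangular factor is unaffected by $e^{i\theta}U$. Decompose the factors of $X$ from the right, using invariance as in Lemma 4. The triangular factor of $X$ is then distributed as the product of independent triangular factors of the $X_i$, whose diagonal is $(r_k)$. ∎

*Proof of Corollary 3.* Consider one factor, and let $K=\lfloor N^{3/5}\rfloor$. For $k\le K$, split its $k$-th column as $b_k+f_k$, where $b_k$ contains the first $k$ coordinates. The $f_k$ are independent complex Gaussian vectors, and each is independent of the preceding columns. Let $\Pi$ project onto the span of those columns.

The following bounds fail with probability smaller than any power of $1/N$. The upper left $K\times K$ corner has norm $O(N^{-1/5})$, and the first $K$ columns have least singular value at least $1/2$. So $\Pi$ has norm $O(N^{-1/5})$ on the first $K$ coordinates. Gaussian concentration then gives

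$$\|b_k\|^2=\frac kN+O(N^{-2/3}),\qquad\|\Pi f_k\|^2=\frac kN+O(N^{-2/3}),\qquad\|\Pi b_k\|=O(N^{-2/5}).$$

Hence $R_k^2=\|f_k\|^2+O(N^{-3/5})$, where $N\|f_k\|^2$ has the Gamma law of shape $N-k$.

For $k>K$, $R_k$ is at most the distance from column $k$ to the span of the first $K-1$ columns. That distance has the law of $R_K$. So with high probability $R_k^2\le1-\frac12N^{-2/5}$ for all $k>K$, and these indices do not contribute to the count.

Multiplying over the $M$ factors gives, uniformly in $k\le K$ and with high probability,

$$r_k=1-\frac{Mk}{2N}+\frac12\sqrt{\frac MN}\,\zeta_k+o(N^{-1/2}).$$

The $\zeta_k$ are independent and asymptotically standard normal, with uniform exponential tails. The counted event is $\zeta_k>\sqrt2\,x+k\sqrt{M/N}+o(1)$. A Riemann sum for the mean, Chebyshev's inequality and Corollary 2 give the stated limit. ∎

## VI. Conclusions

For sufficiently many complex Gaussian factors, the rotational symmetry found in [1] extends from the eigenvalue density to the whole matrix. The law of the product is asymptotically invariant under multiplication by $SU(N)$, even when every factor is Hermitian. Every event concerning its eigenvalues or eigenvectors, on any scale, therefore has nearly the same probability as in the corresponding invariant model.

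Several questions remain. Our constant $M_0$ is large, while the only lower bound we have for GUE factors is $M_0\ge3$. The simulations reported in [1] suggest that three factors may suffice, at least for the eigenvalues, but we do not prove this. Our constants are not uniform as $\tau_0\to1$, although the endpoints $\tau=\pm1$ are covered. Real and quaternionic factors are not treated; they would require analogues of Propositions 5 and 6 for the orthogonal and symplectic groups.
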